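# Worst-Case Performance of Local Improvement in Ancestral Sequence Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to reconstruct ancestral sequences on a given binary phylogeny is to re-optimize subtrees with $k$ leaves until none can be improved. Elias and Tuller proposed this heuristic for Ancestral Maximum Likelihood (AML), and the case $k=3$ is the classical method of iterated medians. We ask how far from the optimum the heuristic can stop, from an arbitrary starting point. The worst ratio between the two costs is called the locality gap.

We determine the locality gap exactly, for every $k$, when the worst case is taken over all metric edge costs. It is infinite for $k=3,4$, equals $11,\ 6,\ 5,\ 13/3$ for $k=5,6,7,8$, and is $1+(3+o(1))/\log_2 k$ for large $k$.

For the negative log-likelihood in the two-state and Jukes-Cantor models, we show that the gap is finite if and only if $k\ge5$, and that it lies between $1+(1-o(1))/\log_2 k$ and $1+(3+o(1))/\log_2 k$. For unweighted parsimony the gap is $1+\Theta(1/k)$. Likelihood therefore needs exponentially larger subtrees than parsimony for the same worst-case accuracy.

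## 1 Introduction

The Ancestral Maximum Likelihood criterion (Barry and Hartigan (1987)) selects the ancestral sequences and the edge lengths of a phylogeny together, so that their joint likelihood is as high as possible. The variant in which the tree is given is called Small AML. For this variant, Elias and Tuller (2007) gave an exact algorithm for small trees, a 2-approximation, and a polynomial time approximation scheme (PTAS).

They also proposed a heuristic, ImprovedAML, with a parameter $k$. It takes a subtree with $k$ leaves, keeps the sequences at those leaves, and recomputes the sequences inside the subtree optimally. This is repeated until no subtree can be improved. Their best simulation results came from running it with $k=3$ on a parsimonious solution, but they proved no bound for the heuristic itself.

In this work we ask what is guaranteed by the mere fact that the heuristic has stopped. The negative log-likelihood of an edge is a metric, so we first treat arbitrary metrics. There the question has an exact answer $\rho_k$, given by formula (1) below. Table 1 lists some of its values.

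| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 14 | 20 | 49 | 65 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\rho_k$ | $\infty$ | $\infty$ | 11 | 6 | 5 | 13/3 | 27/7 | 7/2 | 3 | 13/5 | 2 | 13/7 |

Table 1: The supremum, over all binary trees and all metric spaces, of the ratio between a local optimum and the global optimum.

The upper bound $\rho_k$ applies to AML, to tree alignment with metric scores, and to metric rearrangement distances. If the best move is always chosen, then for AML and $k\ge5$ the ratio $\rho_k+\varepsilon$ is reached after $O(n\log(nm/\varepsilon))$ moves, where there are $n$ sequences of length $m$.

One might expect likelihood to behave much better than the worst metric. Elias and Tuller showed that AML solutions on small stars are close to parsimonious, and we show that the locality gap of parsimony is $1+\Theta(1/k)$. Nevertheless, we prove that the gap of AML is $1+\Theta(1/\log k)$, as it is for the worst metric. The reason is that the sites share their edge lengths. A change that pays off when made in many sites can be harmful when made in only a few.

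Local improvement with $k=3$ goes back to Sankoff *et al.* (1976). It is known as steinerization in the study of genome rearrangements, where larger neighborhoods have also been used (Kováč *et al.* (2010)). The closest theoretical results are the approximation schemes for tree alignment (Wang *et al.* (1996); Wang and Gusfield (1997); Wang *et al.* (2000)), for Small AML (Elias and Tuller (2007)), and for ordinary maximum likelihood on a given tree (Foroughmand-Araabi and Goliaei (2026)). These schemes also optimize small subtrees. However, they construct one particular solution, whose boundary sequences are copied from the leaves, and they give no bound on other local optima. Local search has been analyzed for Steiner problems in which the topology may change (Groß *et al.* (2018); Traub and Zenklusen (2022)). We know of no earlier bound on the locality gap considered here.

We borrow three ideas. Averaging over test moves is the standard way to analyze local search (e.g. Arya *et al.* (2004)). Inequality (2) is a form of the disjoint paths argument of Wang *et al.* (1996), which Foroughmand-Araabi and Goliaei (2026) use in a similar summed form. Complete binary trees with geometric edge lengths are the extremal examples for the $k$-Steiner ratio (Borchers and Du (1997)), where the numbers $t_j$ defined below also occur.

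Section 2 fixes the notation. Section 3 determines the gap in metric spaces, and Section 4 treats likelihood and parsimony. Section 5 covers the Jukes-Cantor model, and Section 6 lists what remains open.

## 2 Preliminaries

All logarithms are to base 2, and $r^+=\max(r,0)$.

**Phylogeny**

Let $T$ be an unrooted binary tree whose $n$ leaves are labelled by points of a metric space with distance $d$. A *full labelling* $x$ assigns a point $x_v$ to every vertex and agrees with the given labels at the leaves. Its cost is
$$\mathrm{cost}(x)=\sum_{uv\in E(T)}d(x_u,x_v),$$
and OPT denotes the infimum of the costs. *Parsimony* is the case of sequences under the Hamming distance.

**Likelihood**

In the two-state Cavender-Farris-Neyman model, the labels are binary sequences of length $m$. If the two ends of an edge differ in $h$ sites, then the negative log-likelihood of the edge, with its best mutation probability, is
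$$f(h)=\min_{0\le\theta\le1/2}\big(-h\log\theta-(m-h)\log(1-\theta)\big).$$
As a minimum of nondecreasing affine functions, $f$ is nondecreasing and concave. Since $f(0)=0$, it is subadditive. Hence $f$ applied to the Hamming distance is a metric (compare Elias and Tuller (2007); Alon *et al.* (2010)). Small AML asks for a full labelling of minimum cost in this metric. As in those papers, approximation ratios are ratios of log-likelihoods.

**Local Improvement**

The inner vertices of a binary subtree with $k$ leaves form a connected set of $k-2$ vertices. Accordingly, a *$k$-move* relabels, in any way, a connected set of at most $k-2$ internal vertices of $T$. A full labelling is *$k$-stable* if no $k$-move strictly lowers its cost. For $n\ge k$, these are exactly the labellings at which ImprovedAML stops.

The *locality gap* of a class of instances is the least $\rho\le\infty$ such that every $k$-stable labelling of every instance in the class costs at most $\rho\cdot\mathrm{OPT}$.

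**Heaps**

In an infinite rooted binary tree, give the vertices of depth $i$ the weight $2^{-i}$, and write $w(W)$ for the total weight of a set $W$. Let $W$ be a finite connected set containing the root. Its *frontier* $\partial W$ consists of the children of its vertices that are not in $W$. Since a vertex weighs as much as its two children, $w(\partial W)=1$. A *tip* of $W$ is a vertex of $W$ with no child in $W$.

The *heap* $H_j$ consists of the first $j$ vertices in breadth-first order. Its weight and the weight of its tips are
$$t_j=\sum_{i=1}^{j}2^{-\lfloor\log i\rfloor},\qquad
\ell_j=\begin{cases}1&j\text{ odd},\\ 1-(t_j-t_{j-1})&j\text{ even}.\end{cases}$$
No set of $j$ vertices weighs more than $t_j$.

**Lemma 2.1 (Heaps are Extremal).** *Let $W$ be as above, let $Z$ be a set of tips of $W$, and let $\alpha\ge0$ and $\gamma$ be real numbers. Then there are $j\le|W|$ and $z\in\{0,\ell_j\}$ such that*
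$$\alpha w(W)+\gamma w(Z)\le\alpha t_j+\gamma z .$$

*Proof.* Let $j=|W|$. We have $w(W)\le t_j$. The children of $Z$ lie in $\partial W$, so $w(Z)\le1$. This settles the cases in which $\gamma\le0$ or $j$ is odd.

Suppose that $\gamma>0$ and $j$ is even. Then some vertex of $W$ has one child in $W$ and one in $\partial W$. If these children have weight $\omega$, then $w(Z)\le1-\omega$. If $\omega\ge t_j-t_{j-1}$, this gives $w(Z)\le\ell_j$, as required. Otherwise we use $w(W)\le t_{j-1}+\omega$ and note that $(t_{j-1}+\omega,\,1-\omega)$ is a convex combination of $(t_{j-1},\ell_{j-1})$ and $(t_j,\ell_j)$. □

We now define the numbers in Table 1. Let
$$A_j=\frac{t_j+4}{t_j-1},\qquad B_j(z)=\frac{2t_j+3-2z}{2t_j-4-z},$$
where a fraction with a nonpositive denominator is read as $\infty$. For $k\ge3$, set
$$\rho_k=\min\Big\{A_{k-3},\ \min_{1\le j\le k-2}B_j(0),\ \min_{1\le j\le k-2}B_j(\ell_j)\Big\}.\tag{1}$$
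The finite fractions satisfy $A_j=1+5/(t_j-1)$ and $B_j(z)=1+(7-z)/(2t_j-4-z)$. Since $t_j=\log j+O(1)$, it follows that $\rho_k>1$ and $\rho_k=1+(3+o(1))/\log k$.

## 3 The Locality Gap in Metric Spaces

In this section we prove that the locality gap over all metric spaces is $\rho_k$. The fractions $A_j$ and $B_j$ come from two kinds of moves. We first show that these moves give the upper bound. We then construct instances in which no other move does better.

### 3.1 Two Moves Give the Upper Bound

To avoid boundary cases, we extend $T$ to an infinite tree $T^\infty$ in which every vertex has a parent and two children. Root $T$ at a leaf, and attach infinite trees at all leaves, including the root, to supply the missing parents and children. A full labelling is extended by giving each new vertex the label of the leaf through which it is attached. This does not change its cost.

**Lemma 3.1.** *If relabelling a finite connected set $S$ in $T^\infty$ lowers the cost of $x$ by $\gamma$, then the internal vertices of $T$ that lie in $S$ can be relabelled so as to lower the cost in $T$ by at least $\gamma$.*

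*Proof.* Let $x'$ be the new labelling and let $v$ be a leaf of $T$. Far out in the part attached at $v$, the labels are still $x_v$. Hence this part costs at least $d(x'_v,x_v)$. Reset the part, including $v$, to $x_v$. Its cost drops to zero, while the edge of $T$ at $v$ grows by at most $d(x'_v,x_v)$. Do this for every leaf. □

The internal vertices of $T$ in $S$ form a connected set, so we may design our moves in $T^\infty$.

Let $x$ and $y$ be full labellings with costs $X$ and $Y$. For a vertex $u$, let $\xi_u$ and $\eta_u$ be the lengths of the edge above $u$ under $x$ and $y$. Let $\delta_u=d(x_u,y_u)$ and $\Delta=\sum_u\delta_u$. Only finitely many of these numbers are nonzero. If $c$ is a child of $v$, then $\delta_v\le\delta_c+\xi_c+\eta_c$. Summing over all edges gives $2\Delta\le\Delta+X+Y$, that is,
$$\Delta\le X+Y.\tag{2}$$

**Lemma 3.2 (Averaging).** *Let $N/N'$ be a finite fraction in (1), with numerator and denominator as written in the definitions of $A_j$ and $B_j$. For each vertex $v$ of $T^\infty$ there is a random relabelling of a connected set of at most $k-2$ vertices with top vertex $v$, such that*
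$$\sum_v\mathbb E[\text{change in the cost of }x]\le\tfrac12\,(NY-N'X).$$

*Proof.* Order the two children of every vertex independently at random. A fixed position $i$ levels below $v$ is then a uniformly random descendant $u$ at that level. Every vertex has exactly one ancestor $i$ levels above it. Hence the expectations of $\xi_u$, $\eta_u$ and $\delta_u$, summed over all $v$, are
$$2^{-i}X,\qquad 2^{-i}Y,\qquad 2^{-i}\Delta.\tag{3}$$
Let $c$ and $c'$ be the first and second child of $v$.

*The move for $A_j$, where $j=k-3$.* Let $W$ be the heap $H_j$ with top vertex $c'$. Give $v$ the label $x_c$, and give each $u\in W$ the label $y_u$.

The edge above $v$ grows by at most $\xi_c$, and the edge above $c$ shrinks by $\xi_c$. The edge above $c'$ gets length at most $\delta_c+\eta_c+\eta_{c'}$. The edge above any other $u\in W$ gets length $\eta_u$, and the edge above $u\in\partial W$ gets length at most $\eta_u+\delta_u$. The change in cost is therefore at most
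$$\delta_c+\eta_c+\sum_{u\in W}(\eta_u-\xi_u)+\sum_{u\in\partial W}(\eta_u+\delta_u-\xi_u).$$
By (3) and (2), the expectations sum to at most
$$\tfrac12\big[\Delta+Y+t_j(Y-X)+(Y+\Delta-X)\big]\le\tfrac12\big[(t_j+4)Y-(t_j-1)X\big].$$

*The move for $B_j(z)$.* Since the fraction is finite, $j\ge4$. Let $W$ be the heap $H_j$ with top vertex $v$. Let $Z$ be empty if $z=0$, and the set of all tips of $W$ if $z=\ell_j$. Give $v$ the label $y_c$. Give each $u\in Z$ the label $x_{u'}$, where $u'$ is the first child of $u$. Give every other $u\in W$ the label $y_u$.

The edge above $v$ grows by at most $\xi_c+\delta_c$. The total length of the two edges below a vertex of $Z$ does not grow. If $v$ had received the label $y_v$, the remaining edges would satisfy these bounds:

- the edge above $u\in W\setminus(Z\cup\{v\})$ has length $\eta_u$;
- the edge above $u\in Z$ has length at most $\eta_u+\eta_{u'}+\delta_{u'}$;
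- the edge above a vertex $u\in\partial W$ whose parent is not in $Z$ has length at most $\eta_u+\delta_u$.

Using $y_c$ instead removes the term $\eta_c$ from the bound for $c$ and adds it to the bound for $c'$, so the sum of the bounds remains valid. The vertices in the last item have total weight $1-z$. By (3), the expected changes sum to at most
$$\tfrac12(X+\Delta)+(t_j-1)(Y-X)+\tfrac z2(Y+\Delta)+(1-z)(Y+\Delta-X).$$
By (2), this is at most $\frac12[(2t_j+3-2z)Y-(2t_j-4-z)X]$. □

**Corollary 3.3.** *Let $5\le k\le n$. If $X>\rho_kY$, then some $k$-move lowers the cost of $x$ by at least $(X-\rho_kY)/(8n)$.*

*Proof.* Choose the fraction with $N/N'=\rho_k$. Every finite fraction in (1) has $N\ge11/2$, and $\rho_k\le A_2=11$. Hence $N'\ge1/2$, and the sum in Lemma 3.2 is at most $-(X-\rho_kY)/4$.

By Lemma 3.1, a term of the sum can be negative only if its set can contain an internal vertex of $T$. This holds for fewer than $n+k\le2n$ top vertices $v$. So some relabelling achieves the stated gain, and Lemma 3.1 turns it into a $k$-move. □

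When $n<k$, a $k$-stable labelling is optimal. The locality gap is therefore at most $\rho_k$.

The corollary also bounds the number of steps. A best $k$-move multiplies a positive excess $\mathrm{cost}(x)-\rho_k\mathrm{OPT}$ by at most $1-1/(8n)$. In an AML instance whose leaf sequences are not all equal, $\mathrm{OPT}\ge f(1)$, and every labelling costs at most $2nm\,f(1)$. Hence $O(n\log(nm/\varepsilon))$ best moves reach the ratio $\rho_k+\varepsilon$ from any start.

### 3.2 No Other Move Does Better

Fix $k\ge3$ and a finite number $a$ with $1\le a\le\rho_k$. Let $T$ be the complete binary tree of depth $D$, together with one more leaf that serves as the parent of its root. Vertices of depth $i$ have weight $w_v=2^{-i}$, and the extra leaf has weight 2.

We build a graph $G$ with two points $x_v$ and $y_v$ for each vertex $v$ of $T$. If $p$ is the parent of $v$, join $x_v$ to $x_p$ by an edge of length $aw_v$, and join $y_v$ to $y_p$ by an edge of length $w_v$. If $v$ has depth $D$, also join $x_v$ to $y_v$ by an edge of length $(a+1)w_v$. Our metric $d$ is the shortest path distance between the points of $G$. Each leaf $v$ of $T$ is labelled $x_v$. We will show that the labelling $x$ is $k$-stable.

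Map $x_v$ to the number $aw_v$ and $y_v$ to $-w_v$. The length of every edge of $G$ equals the distance between the images of its ends. Hence every path with a monotone image is a shortest path, and
$$d(x_v,x_p)=aw_v,\qquad d(y_v,y_p)=w_v,\qquad d(x_v,y_v)=(a+1)w_v.$$
Let $G_v$ consist of the points $x_u,y_u$ with $u$ equal to or below $v$. A path can enter $G_v$ only through one of the edges $x_px_v$ and $y_py_v$.

Fix a connected set $S$ of at most $k-2$ internal vertices. The best relabelling of $S$ is described by the following recursion, where $\lambda$ and $\mu$ are points of $G$. If $v\notin S$ is a child of a vertex of $S$, let $\Phi_v(\lambda)=d(\lambda,x_v)$. If $v\in S$ has children $c$ and $c'$, let
$$\Phi_v(\lambda)=\min_\mu\big(d(\lambda,\mu)+g_v(\mu)\big),\qquad g_v(\mu)=\Phi_c(\mu)+\Phi_{c'}(\mu)-aw_v.\tag{4}$$
Thus $\Phi_v(\lambda)$ is the least total length of the edge above $v$ and all edges below $v$, given that the parent has label $\lambda$, minus the present length of the edges below $v$. Each $\Phi_v$ is 1-Lipschitz.

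**Lemma 3.4 (Gates).** *The minimum in (4) is attained at a point of $G_v$. Moreover, whenever $\Phi_v$ is defined and $p$ is the parent of $v$:*

*(i) $\Phi_v(x_p)=aw_v+\Phi_v(x_v)$ and $\Phi_v(y_p)=w_v+\Phi_v(y_v)$;*

*(ii) every $\lambda\notin G_v$ has a gate $e\in\{x_p,y_p\}$ with $\Phi_v(\lambda)=d(\lambda,e)+\Phi_v(e)$.*

*Proof.* We use induction from the bottom up. Let $v\in S$ and $\mu\notin G_v$. We first claim that
$$\max\{d(\mu,x_v),d(\mu,y_v)\}\ge d(x_v,y_v).$$
This is clear if a shortest path from $\mu$ to one of the two points passes through the other. Otherwise the two paths pass through $x_p$ and $y_p$, respectively, and their total length is at least $d(x_p,y_p)=2d(x_v,y_v)$.

Let $e,e'\in\{x_v,y_v\}$ be the gates of $\mu$ for the children $c,c'$. By the claim, we can name the children so that $d(e,e')\le d(\mu,e')$. Then
$$\begin{aligned}
d(\lambda,e)+\Phi_c(e)+\Phi_{c'}(e)&\le d(\lambda,\mu)+d(\mu,e)+\Phi_c(e)+d(e,e')+\Phi_{c'}(e')\\
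&\le d(\lambda,\mu)+\Phi_c(\mu)+\Phi_{c'}(\mu).
\end{aligned}$$
So $e\in G_v$ is at least as good as $\mu$, which proves the first assertion.

Whether or not $v\in S$, an optimal label of $v$ thus lies in $G_v$. A shortest path to it from $\lambda\notin G_v$ uses $x_px_v$ or $y_py_v$. Together with the Lipschitz property, this gives
$$\Phi_v(\lambda)=\min\{d(\lambda,x_p)+aw_v+\Phi_v(x_v),\ \ d(\lambda,y_p)+w_v+\Phi_v(y_v)\}.$$
We have $d(x_p,y_p)=2(a+1)w_v$ and $|\Phi_v(x_v)-\Phi_v(y_v)|\le(a+1)w_v$. Hence the first term is the smaller one for $\lambda=x_p$, and the second for $\lambda=y_p$. This proves (i), and (ii) follows. □

Next we define numbers $\beta_v$ that will bound the gain available when the parent of $v$ carries the label $y_v$. Let $\beta_v=-(a+1)w_v$ for $v\notin S$. For $v\in S$, let
$$\beta_v=\max\big\{(a-1)w_v+\beta_c+\beta_{c'},\ -(a/2+1)w_v\big\}.\tag{5}$$
In both cases $\beta_v\ge-(a+1)w_v$. The following lemma is the only place where we use the size of $S$ and the assumption $a\le\rho_k$.

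**Lemma 3.5.** *If $v\in S$ has children $c,c'$, in either order, then $\beta_c^++\beta_{c'}\le\frac32w_v$.*

*Proof.* Unfolding (5) shows that
$$\beta_u=(a-1)w(W)+(1-a/2)w(Z)-(a+1)w_u,\tag{6}$$
where $W\subseteq S$ is empty or connected with top vertex $u$, and $Z$ is a set of tips of $W$. The set $Z$ consists of the vertices at which the second term of (5) is chosen.

We first show that $\beta_c+\beta_{c'}\le\frac32w_v$. Join the sets in (6) for $c$ and $c'$ by the vertex $v$, and apply Lemma 2.1 with all weights divided by $w_v$. For some $j\le k-2$ and $z\in\{0,\ell_j\}$ we get
$$(\beta_c+\beta_{c'})/w_v\le(a-1)(t_j-1)+(1-a/2)z-(a+1).$$
The right side is at most $3/2$ exactly when $a(2t_j-4-z)\le2t_j+3-2z$. This holds because $a\le B_j(z)$.

It remains to show that $\beta_{c'}\le\frac32w_v=3w_{c'}$. We may assume $c'\in S$. If $a\ge2$, then (6) gives
$$\beta_{c'}/w_{c'}\le(a-1)t_{k-3}-(a+1),$$
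which is at most 3 because $a\le A_{k-3}$. If $a<2$, then (5) and the first part, applied at $c'$, give $\beta_{c'}/w_{c'}\le a-1+\frac32<3$. □

**Lemma 3.6.** *The labelling $x$ is $k$-stable.*

*Proof.* We show by induction that
$$\Phi_v(x_v)\ge0,\qquad \Phi_v(y_v)\ge-\beta_v,\qquad \Phi_v(\lambda)\ge-\beta_v^+\ \text{ for all }\lambda.\tag{7}$$
This is immediate for $v\notin S$. Let $v\in S$ and write $w=w_v$. By Lemma 3.4(i) and induction, each child $u$ of $v$ satisfies
$$\Phi_u(x_v)\ge aw/2,\qquad\Phi_u(y_v)\ge w/2-\beta_u.$$
Consider any label $\mu$ in (4), and name the children so that $\mu\notin G_{c'}$. There are two cases.

1. *The gate of $\mu$ for $c'$ is $x_v$.* Then
$$g_v(\mu)\ge\Phi_c(\mu)+d(\mu,x_v)-aw/2 .$$
By the Lipschitz property, this is at least $\Phi_c(x_v)-aw/2\ge0$. So $\mu$ respects the first and third bounds of (7). For the second, the triangle inequality gives
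$$d(y_v,\mu)+g_v(\mu)\ge-\beta_c^++(a/2+1)w .$$
If $\beta_c\le0$, this is at least $-\beta_v$ by the second term of (5). If $\beta_c>0$, the same conclusion follows from the first term, since
$$\beta_v\ge(a-1)w+\beta_c-(a+1)w/2\ge\beta_c-(a/2+1)w.$$

2. *The gate of $\mu$ for $c'$ is $y_v$.* Then
$$g_v(\mu)\ge\Phi_c(\mu)+d(\mu,y_v)+w/2-\beta_{c'}-aw .$$
By the Lipschitz property, this is at least $-(a-1)w-\beta_c-\beta_{c'}\ge-\beta_v$. So $\mu$ respects the second and third bounds. For the first, the triangle inequality and Lemma 3.5 give
$$d(x_v,\mu)+g_v(\mu)\ge\tfrac32w-\beta_c^+-\beta_{c'}\ge0 .$$

This proves (7). Now let $v$ be the top vertex of $S$ and $p$ its parent. The best relabelling of $S$ changes the cost by $\Phi_v(x_p)-aw_v=\Phi_v(x_v)\ge0$. Since $S$ was arbitrary, $x$ is $k$-stable. □

Each level of the tree has weight 1, so $\mathrm{cost}(x)=a(D+1)$. Labelling every internal vertex $v$ by $y_v$ costs $2a+1$ on the top edge, $a+2$ on the bottom level, and $D-1$ on the levels between. The ratio of the two costs tends to $a$ as $D$ grows. We may take $a=\rho_k$ when $\rho_k$ is finite, and $a$ arbitrarily large otherwise. Together with Corollary 3.3, this proves our first main result.

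**Theorem 3.7.** *For every $k\ge3$, the locality gap over all binary trees and all metric spaces is exactly $\rho_k$.*

## 4 The Locality Gaps of Likelihood and Parsimony

The upper bound of Theorem 3.7 applies to AML, but the extremal metric is artificial. Here we show that the threshold $k=5$ and the rate $1/\log k$ hold for AML itself, while parsimony has a much better rate.

A *change* is a pair of a site and an edge whose ends differ in that site. A site is *constant* if it has no change in the present labelling. Moves that alter constant sites need not be considered, because undoing those alterations increases no Hamming distance.

### 4.1 Five Leaves Are Needed

**Lemma 4.1.** *For both AML and parsimony, the locality gap is infinite for $k=3,4$ and at least 4 for $k=5,6$.*

*Proof.* We use one nonconstant binary site, so both costs are proportional to the number of changes. Let $x$ give every internal vertex the symbol 1. Different components of a flipped set have disjoint boundaries, so it suffices to check connected sets.

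For $k\le4$, take a caterpillar in which one leaf at each end has symbol 1 and all other leaves have symbol 0. Flipping one vertex, or two adjacent vertices, removes at most two changes and creates two. So $x$ is stable. It has $n-2$ changes, while the all-zero internal labelling has two.

For $k\le6$, take a binary tree with $N$ leaves of symbol 1. Subdivide every edge twice, and attach a leaf of symbol 0 to each new vertex. A connected set of $j=1,2,3,4$ internal vertices contains at most $1,2,2,3$ new vertices, respectively. Hence at most half of its $j+2$ boundary edges carry changes, and $x$ is stable. It has $4N-6$ changes, while the all-zero internal labelling has $N$. □

### 4.2 Parsimony Has a Small Gap

Under parsimony each site can be improved separately, so the test moves can be adapted to the site.

**Lemma 4.2.** *For $k\ge7$, the locality gap of parsimony lies between $1+1/\lceil k/2\rceil$ and $(k+2)/(k-6)$.*

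*Proof.* A $k$-stable labelling is $k$-stable in each site, so it suffices to treat one site. We use the notation of Section 3.1 and put $s=k-2$.

Consider a component of the set of vertices where $x$ and $y$ differ. While it has more than $s$ vertices, cut off a minimal rooted subtree with at least $s/2$ vertices. Such a subtree has at most $s$ vertices. Over all components, we cut at most $2\Delta/s$ edges and obtain connected pieces with at most $s$ vertices each.

Switching one piece from $x$ to $y$ does not lower the cost. Add up these inequalities. An uncut edge contributes its length under $y$ minus its length under $x$, and a cut edge contributes at most 2 more than that. Hence
$$X-Y\le4\Delta/s\le4(X+Y)/s,$$
which is the upper bound.

For the lower bound, let $j=\lceil k/2\rceil$. Take a caterpillar whose $2j+1$ leaves read $0,1,0,\dots,1,0$, and label all internal vertices 1. This costs $j+1$, while labelling them 0 costs $j$. A $k$-move can flip only proper segments of the internal path. Each such segment gains at most 1 on its pendant edges and creates a change on at least one internal edge. So the labelling is stable. □

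### 4.3 Likelihood Has a Large Gap

We now overlay many alternating caterpillars like the last one. Each of them is short enough to be flipped by a single move. However, a move can flip only a small fraction of them completely, and it then puts their changes on very short edges, where changes are expensive.

Let $q(h)=f(h)/h$ be the average cost of a change on an edge with $h$ changes. For $0<h\le m/2$ we have
$$q(h)=\log(m/h)+\psi(h/m),\qquad\psi(\theta)=-\tfrac{1-\theta}{\theta}\log(1-\theta).$$
The function $\psi$ is decreasing and takes values between 0 and $\log e<2$. Also $f'(h)=\log((m-h)/h)$. Thus, for $0<h\le h'\le m/2$,
$$\log\frac mh\le q(h)\le\log\frac mh+2,\qquad f'(h)\ge\log\frac mh-1,\qquad q(h)-q(h')\ge\log\frac{h'}h.\tag{8}$$

**Parameters.** Let
$$\Lambda=\lceil(\log k)^{3/2}\rceil,\qquad\kappa=\lceil\sqrt{2\Lambda+4}\,\rceil,\qquad D=\lceil\log(k(\Lambda+3))\rceil+\kappa+1,\qquad m=2^{D+\Lambda}.$$
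Then $D=(1+o(1))\log k$ and $D=o(\Lambda)$. We take $k$ large enough that $\Lambda\ge D+15$. For $0\le i\le D$, put $N_i=2^{D-i}$ and $q_i=q(N_i)$. By (8), $\Lambda\le q_0\le\Lambda+2$ and $q_i\ge q_0+i$.

**The tree.** There is an internal vertex $s_u$ for every binary word $u$ of length at most $D$, and an internal vertex $r_u$ for every such nonempty word. Let $u^-$ be $u$ without its last letter. The edges are:

- $E_u=s_{u^-}r_u$, $F_u=r_us_u$, and a pendant edge $P_u$ at $r_u$, for every nonempty $u$;
- a pendant edge $P_\emptyset$ at $s_\emptyset$;
- two pendant edges $Q_\omega$ and $R_\omega$ at $s_\omega$, for every word $\omega$ of length $D$.

All internal vertices have degree three. When a word $\omega$ of length $D$ is fixed, we abbreviate its prefix of length $i$ to the index $i$. The *spine* of $\omega$ is the path $s_0,r_1,s_1,\dots,r_D,s_D$. Let $E'_i$ be the $E$-edge at $s_{i-1}$ that leaves the spine.

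**The sites.** We specify a full labelling $x$, and thereby the leaf sequences, by its changes. The leaf of $P_\emptyset$ has symbol 0 in all sites. For each word $\omega$ of length $D$ there are:

- one *main site*, with changes on $P_0,P_1,\dots,P_D$ and $Q_\omega$;
- 31 *extra sites*, each with a single change on $Q_\omega$.

All other sites are constant. Thus $P_u$ carries $N_{|u|}$ changes, $Q_\omega$ carries 32, and the other edges carry none.

**Lemma 4.3.** *No relabelling of at most $k$ internal vertices, connected or not, lowers the AML cost of $x$.*

*Proof.* Let $x'$ be such a relabelling, with the constant sites unaltered. Let $M$ be the number of altered main sites, or 1 if there are none. We bound the cost from below by giving every possible change a price. For the main site of $\omega$ the prices are:

| edge | $P_i$ or $F_i$ | $E'_i$ | $E_i$ | $Q_\omega$ | $R_\omega$ |
|---|---|---|---|---|---|
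| price | $q_i$ | $q_i^*=q(\min(N_i,M))$ | $q_i-4$ | $q(32)$ | $q(1)$ |

A change on $Q_\omega$ in an extra site of $\omega$ has price $q(32)$. Every other change has price $\Lambda-6$. Note that $q_i^*\ge q_i$, and that the total price of $x$ equals its cost.

*Step 1: the cost of $x'$ is at least its total price.* We add the changes to an edge in three rounds.

First add those whose price in the list above has the form $q(K)$. They all have the same $K$, and their number $h$ is at most $K$. For the price $q_i^*$, this uses that $x$ has no change on an $E$-edge, so only altered sites contribute. By concavity, $f(h)\ge hq(K)$.

Next, on an edge $E_u$ with $|u|=i$, add the changes of price $q_i-4$. The count stays at most $2N_i$, so each of them adds at least $f'(2N_i)\ge q_i-4$.

Finally add all remaining changes. There are $32\cdot2^D$ nonconstant sites, so each of them adds at least $f'(32\cdot2^D)\ge\Lambda-6$.

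It now suffices to show that the total price of $x'$ is at least that of $x$.

*Step 2: extra sites and vertices off the spine.* All prices lie between $\Lambda-6$ and $\Lambda+D+2$. Since $\Lambda\ge D+15$, the sum of any two prices exceeds any single price by at least 1.

Different edges induce different splits of the leaves. An altered extra site therefore has at least two changes, and its price goes up.

Now fix a main site. Under $x$, each subtree hanging off its spine has one symbol throughout. Suppose that $x'$ alters such a subtree, and undo the alteration. If the root of the subtree was flipped, this removes at least two changes and creates at most one. Otherwise it removes a change and creates none. In both cases the price drops by at least 1.

After these resets, the site differs from $x$ on maximal segments of the spine. Their boundaries are disjoint, so their effects on the price add up.

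*Step 3: flipping one segment.* If the segment contains $s_{i-1}$, where $1\le i\le D$, it creates a change on $E'_i$. If it contains $r_i$, it removes the change on $P_i$. So each pair $s_{i-1},r_i$ inside the segment contributes $q_i^*-q_i\ge0$. The remaining boundary edges are at the two ends and contribute at least the following amounts.

| first vertex | edges | contribution |
|---|---|---|
| $s_0$ | $P_0$ | $-q_0$ |
| $r_i$ | $E_i,\ P_i$ | $-4$ |
| $s_i$, $i\ge1$ | $F_i$ | $q_i$ |

| last vertex | edges | contribution |
|---|---|---|
| $r_j$ | $F_j$ | $q_j$ |
| $s_{j-1}$, $j\le D$ | $E_j,\ E'_j$ | $2q_j-4$ |
| $s_D$ | $R_\omega,\ Q_\omega$ | $q(1)-q(32)\ge5$ |

Since $q_j\ge q_0+1$ for $j\ge1$ and $q_0\ge15$, every segment other than the whole spine raises the price by at least 1. The whole spine changes the price by at least $\Gamma-q_0$, where
$$\Gamma=\sum_{i=1}^D(q_i^*-q_i)\ge0.$$

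*Step 4: adding up.* Call a main site *complete* if its whole spine is flipped. By Steps 2 and 3, a complete site changes the price by at least $\Gamma-q_0$, and every other altered main site raises it by at least 1. A complete site requires its own vertex $s_\omega$ to be relabelled, so there are at most $k$ complete sites.

If $M\ge k(q_0+1)$, the total change is at least $(M-k)-kq_0\ge0$.

Otherwise $M<k(\Lambda+3)\le2^{D-\kappa-1}$. Then (8) gives $q_i^*-q_i\ge\kappa+1-i$ for $1\le i\le\kappa$. Hence
$$\Gamma\ge\kappa(\kappa+1)/2\ge\Lambda+2\ge q_0,$$
and no site lowers the price. □

Let $y$ be obtained from $x$ by flipping the whole spine in every main site. Under $y$, the edge $E_u$ carries $N_{|u|}$ changes, $Q_\omega$ carries 31, $R_\omega$ carries one, and the other edges carry none. Thus
$$\mathrm{cost}(x)=2^D\Big(\sum_{i=0}^Dq_i+f(32)\Big),\qquad
\mathrm{cost}(y)=2^D\Big(\sum_{i=1}^Dq_i+f(31)+f(1)\Big).$$
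By (8), $f(32)-f(31)\ge\log m-6$ and $f(1)\le\log m+2$. So the two costs differ by at least $2^D(\Lambda-8)$. The labelling $y$ has $2^D(D+32)$ changes, and therefore costs at most $2^D(D+32)f(1)$. It follows that
$$\frac{\mathrm{cost}(x)}{\mathrm{cost}(y)}\ge1+\frac{\Lambda-8}{(D+32)(\Lambda+D+2)}=1+\frac{1-o(1)}{\log k}.$$
Combining this with Theorem 3.7 and Lemma 4.1 gives our second main result.

**Theorem 4.4.** *In the two-state model, the locality gap of Small AML is finite if and only if $k\ge5$, and it is then at most $\rho_k\le11$. As $k\to\infty$, it lies between*
$$1+\frac{1-o(1)}{\log k}\qquad\text{and}\qquad1+\frac{3+o(1)}{\log k}.$$

**Corollary 4.5.** *As $\varepsilon\to0$, the least $k$ for which every $k$-stable labelling is a $(1+\varepsilon)$-approximation is $\Theta(1/\varepsilon)$ for parsimony and $2^{\Theta(1/\varepsilon)}$ for Small AML.*

## 5 Larger Alphabets and the Jukes-Cantor Model

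In the Jukes-Cantor model with $\sigma$ symbols, an edge with $h$ changes costs
$$f_\sigma(h)=\min_{0\le\theta\le1-1/\sigma}\Big(-h\log\frac{\theta}{\sigma-1}-(m-h)\log(1-\theta)\Big).$$
This function is again nondecreasing, concave and zero at zero. It therefore defines a metric, and the upper bounds of Section 3.1 apply.

For the lower bounds we keep the binary instances of Section 4. Replacing every symbol other than 0 and 1 by 0 increases no Hamming distance, so only binary moves need to be considered. This gives Lemmas 4.1 and 4.2 for every alphabet.

For $h\le m/2$ we have $f_\sigma(h)=f(h)+h\log(\sigma-1)$. Hence (8) holds with $\log(m/h)$ replaced by $\log((\sigma-1)m/h)$. Add $\log(\sigma-1)$ to $\Lambda$, define $\kappa$ and $D$ from the new $\Lambda$, and take $m=2^{D+\Lambda}/(\sigma-1)$, which is an integer. Every estimate in Section 4.3 then holds with $\log m$ read as $D+\Lambda$.

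**Corollary 5.1.** *Theorem 4.4 and Corollary 4.5 hold in the Jukes-Cantor model for every fixed alphabet size.*

## 6 Concluding Remarks and Open Questions

We have determined the exact worst-case performance of local improvement in metric spaces, and its order of magnitude for likelihood and parsimony. In all three settings, subtrees with five leaves are the smallest that give a constant guarantee from every start.

For AML we have not determined the constant in front of $1/\log k$, which lies between 1 and 3. The exact gap for $k=5$ is also open; it lies between 4 and 11.

Our lower bounds concern the worst local optimum, and a good starting point may avoid it. For example, the leaf lifting of Elias and Tuller already has ratio 2, which $\rho_k$ improves on only for $k\ge50$. It would be useful to know the exact ratio of the heuristic when it starts from a lifted or a parsimonious labelling. Finally, Corollary 3.3 bounds the number of moves needed to come within $\varepsilon$ of the guarantee. We do not know whether the heuristic always reaches a stable AML labelling in polynomially many moves.
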